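# Exact Batched Scheduling of Stochastic Processing Networks Using Cube-Root Many Atomic Policy Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atomic action decomposition schedules the $K$ servers of a stochastic processing network (SPN) one at a time. The policy has constant output dimension, but it is evaluated $K$ times in every time step. We ask how many of these evaluations are necessary. Suppose that one assignment changes the logits of a softmax atomic policy by at most $\delta$ in Euclidean norm. We show that all $K$ atomic actions can be sampled from their exact joint distribution with at most $8+80K\delta^{2/3}$ expected evaluations, for any number of service types and any feasibility constraints. For a fixed Lipschitz policy network applied to the state divided by $K$, this is $O(K^{1/3})$ evaluations, with no change in long-run average reward. We prove a matching lower bound, which holds even if only a rough approximation of the schedule's distribution is required. We also find the optimal order when the random numbers are prescribed, when the logits are smoother, and when each logit is bounded separately.

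## 1 Introduction

Stochastic processing networks [1] describe service systems in which a manager repeatedly assigns servers to waiting items. When assignments are made in batches, the number of possible schedules grows quickly with the number of servers $K$. Dai, Wu and Zhang [2] replace the choice of a schedule by $K$ successive *atomic actions*, each of which assigns one server or passes. They prove that a single state-dependent rule, applied at every atomic step, can attain the optimal long-run average reward. This supports the Atomic-PPO algorithm, which trains such a rule as a randomized neural policy for ride-hailing and hospital operations [3–5].

The decomposition leaves one dependence on $K$ in place. Each atomic action changes the state on which the next one is based, so the policy network is evaluated $K$ times per schedule, both in training and in operation. In this work we ask: *how many evaluations of an atomic policy are needed to produce its schedule?*

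There is room for savings because the atomic state consists of counts, and one assignment changes only two of them, each by one. We measure the resulting change in the logits by a *sensitivity* $\delta$, which is of order $1/K$ for a fixed Lipschitz network with inputs divided by $K$. Simply reusing old logits changes the policy and its reward. Refreshing them whenever they might affect the next action is exact, but takes order $\sqrt K$ evaluations.

We use *spot-checked execution*. It drafts a block of actions from frozen logits, evaluates the policy at a constant expected number of random positions, and accepts or rejects the whole block. With blocks of length about $\delta^{-2/3}$, the accepted actions have exactly the right distribution. Theorems 1 and 2 show that this method has the optimal order. The table summarizes our results for $\delta$ of order $1/K$. Each entry is both an upper bound and a worst-case lower bound.

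| Setting | Evaluations | Theorems |
|---|---|---|
| Exact distribution, or total variation error $1/4$ | $K^{1/3}$ | 1, 2 |
| Same schedule from the same random numbers | $K^{1/2}$ | 3 |
| Fixed SPN, logits with $r$ bounded derivatives | $K^{1/(2r+1)}$ | 4 |
| Exact action sequence, $A$ actions, sensitivity bounded logit by logit | $\min\{(AK)^{1/3},K^{1/2}\}$ | 5 |

These results concern the execution of a given randomized policy, such as an Atomic-PPO iterate. They preserve its reward exactly. They do not assert that an optimal policy has small sensitivity.

### 1.1 Literature review

Several methods accelerate sequential sampling by evaluating a model in parallel. Examples are Picard iteration for policy simulation [6], speculative decoding [7], and autospeculation [8], which drafts from the model itself and accepts whole blocks. These methods reduce the number of sequential rounds, but still evaluate the model at every position. We reduce the total number of evaluations.

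Our problem also relates to the simulation of population processes. Tau-leaping [9] freezes the transition rates and is approximate. Rejection-based simulation [10] evaluates a rate only when known bounds do not settle the outcome, and we use this idea for the upper bound in Theorem 3. The exact leaping methods of Berenbrink et al. [11], Petrack and Doty [12], and Solan and Getz [13] have proven speedups of up to the square root of the population size. For black-box atomic policies we obtain a speedup of order $K^{2/3}$. For a fixed SPN it also holds for total running time, up to logarithms (Proposition 1).

The closest technique is that of Chen, Chewi, Rakhlin and Zhang [14], who build on the path-space rejection sampling of Beskos and Roberts [15]. They simulate underdamped Langevin dynamics by freezing the gradient and applying summation by parts to the log-likelihood ratio. Their query bounds for log-concave sampling scale as $d^{1/3}$ in the dimension $d$, or $d^{1/5}$ with more smoothness. The identity in our Lemma 1 is the discrete form of their estimator. They clip the estimator, which leaves a prescribed error and logarithmic factors. We instead stop the draft at an exit time, a form of localization [16]. This gives zero error, no logarithms, and a constant independent of the action space. Theorem 5 shows that the distinction matters: under a weaker sensitivity assumption, exactness costs polynomially more than high accuracy. The proof of Theorem 2 adapts Bakhvalov's bump construction for randomized integration [17]. To our knowledge, the evaluation complexity of atomic policies has not been studied before.

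Section 2 formulates the execution problem. Section 3 presents spot-checked execution and proves that it has the optimal order. Section 4 treats variants of the problem, Section 5 discusses applications, and Section 6 concludes. The proofs for Section 4 are in the appendices.

## 2 Execution of atomic policies

We use the model of [2], with $K$ servers, $I$ item classes and $J$ service types. A state $s$ records the number of items of each class, the number $n_{j,\tau}$ of open type $j$ services of age $\tau$, and the number $n_{j,\infty}$ of idle servers whose last service had type $j$.

An *atomic action* is either a pass or a compatible pair $(j',j)$. The pair is feasible if there is an idle server of type $j'$ and the item required by service $j$, if any, is waiting. It decreases $n_{j',\infty}$ by one and increases $n_{j,0}$ by one. Passing is always feasible and leaves the state unchanged. We write $\hat{\mathcal A}$ for the set of atomic actions, $A=|\hat{\mathcal A}|$ for its size, $\hat{\mathcal A}_s$ for the feasible set, and $s\oplus a$ for the next state.

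A time step starts from a state $s_0$ with no services of age zero. The manager selects $a_1,\dots,a_K$, with $s_k=s_{k-1}\oplus a_k$. The *schedule* is the vector counting how often each pair was selected. It determines the reward and the distribution of the state at the next time step.

A logit function $f$ with values in $\mathbb R^{\hat{\mathcal A}}$ defines the step-independent atomic policy

$$
\pi_f(a\mid s)=\frac{e^{f_a(s)}}{\sum_{a'\in\hat{\mathcal A}_s}e^{f_{a'}(s)}},\qquad a\in\hat{\mathcal A}_s. \tag{1}
$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $\delta\in(0,1]$. We say that $f$ has *sensitivity* $\delta$ if

$$
\|f(s\oplus a)-f(s)\|\le\delta\qquad\text{for all } s \text{ and } a\in\hat{\mathcal A}_s. \tag{2}
$$

If $f(s)=F(s/K)$ with $F$ $\Lambda$-Lipschitz, then (2) holds with $\delta=\sqrt2\Lambda/K$. Step-dependent policies are covered by including the step index in the state.

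### 2.1 Executors

An *executor* is a randomized algorithm that knows the SPN, $s_0$ and $\delta$. It learns about $f$ only through *calls*, each of which returns $f$ at one chosen input. We count calls within one time step, with no precomputed table of $f$.

An executor is *exact* if its output $(a_1,\dots,a_K)$ has the distribution generated by $\pi_f$. Using an exact executor at every time step leaves the law of the controlled process unchanged, and hence also its long-run average reward. Sequential execution is exact and makes $K$ calls.

The *single-type SPN* has $I=J=1$ and starts with $K$ idle servers and $K$ waiting items. Both assigning and passing are feasible at each of its $K$ atomic steps. Its schedule is the number $X$ of assignments.

## 3 Spot-checked execution

We generate the atomic actions in blocks. Fix an integer $b\ge1$ and a number $\lambda\ge2$. Within a block, we index states from $s_0$ and let $n\le b$ be the maximum length.

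A *draft* is a rule that computes logits $g_k$ from $s_0,a_1,\dots,a_k$ without further calls. The basic choice is the frozen draft $g_k=f(s_0)$. Let $q_k$ be the distribution (1) at $s_k$ with $g_k$ in place of $f(s_k)$. Writing $e_a$ for the coordinate vector of action $a$, define

$$
M_k=\sum_{i=1}^k(e_{a_i}-q_{i-1}),\qquad
\tau=\min\{k\ge1:\ k=n\text{ or }\|M_k\|\ge\lambda\sqrt b\}.
$$

Neither quantity requires a call. Let $u_k=f(s_k)-g_k$ be the error of the draft. For $1\le j<\tau$, set

$$
w_j=\langle u_j-u_{j-1},\,M_\tau-M_j\rangle-\rho_j,\qquad
\rho_j=\log\sum_a q_j(a)e^{u_j(a)}-\langle q_j,u_j\rangle. \tag{3}
$$

For $\tau\le j\le b$, set $w_j=0$. Computing one $w_j$ takes at most two calls, at $s_{j-1}$ and $s_j$.

**Algorithm 1: Spot-checked block.** Repeat the following trial until it accepts.

1. Draw $a_k\sim q_{k-1}$ for $k=1,\dots,\tau$.
2. Draw independent exponential variables $E_1,\dots,E_b$ of mean one.
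3. Compute $w_j$ for those $j$ with $E_j<1/b$.
4. If $E_j\ge\frac1{2b}-w_j$ for all these $j$, accept and return $a_1,\dots,a_\tau$.

*Spot-checked execution* runs blocks consecutively, with $n$ equal to the smaller of $b$ and the number of remaining atomic steps. We now state the main results.

**Theorem 1.** *For every SPN and every $f$ of sensitivity $\delta$, exact execution is possible with at most $8+80K\delta^{2/3}$ expected calls.*

Theorem 2 shows that this order cannot be improved, even if we discard the order of the actions and allow constant error.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that, in the single-type SPN, an executor returns a schedule within total variation distance $1/4$ of the correct distribution for every $f$ of sensitivity $\delta$. Then for some such $f$ it makes at least $cK\delta^{2/3}-1$ expected calls.*

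### 3.1 Proof of Theorem 1

The proof has two steps. Lemma 1 writes the log-likelihood ratio of a block as a sum of uniformly small terms. Lemma 2 shows that inspecting a few of them gives exact rejection sampling. Both lemmas assume that, along every feasible sequence in a block,

$$
u_0=0,\qquad \|u_k-u_{k-1}\|\le\kappa:=\frac1{6\lambda b^{3/2}}. \tag{4}
$$

Given $s_0$ and the draft, $\tau$ is a bounded stopping time for the action sequence. Let $P$ and $Q$ be the distributions of the stopped sequence $\omega=(a_1,\dots,a_\tau)$ under $\pi_f$ and under the draft, respectively.

**Lemma 1.** *Under (4), every stopped sequence satisfies*

$$
\log\frac{P(\omega)}{Q(\omega)}=\sum_{j=1}^b w_j,\qquad |w_j|\le\frac1{2b}.
$$

*Proof.* The policy and the draft use the same feasible sets. Hence

$$
\log\frac{\pi_f(a_k\mid s_{k-1})}{q_{k-1}(a_k)}
=u_{k-1}(a_k)-\log\sum_a q_{k-1}(a)e^{u_{k-1}(a)}
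=\langle u_{k-1},M_k-M_{k-1}\rangle-\rho_{k-1},
$$

where $\rho_0=0$. Substitute $u_{k-1}=\sum_{j=1}^{k-1}(u_j-u_{j-1})$, sum over $k\le\tau$, and exchange the sums. This gives the identity.

Each increment of $M$ has norm at most $\sqrt2$. For $j<\tau$, the definition of $\tau$ therefore gives

$$
\|M_\tau-M_j\|\le2\lambda\sqrt b+\sqrt2\le2.71\lambda\sqrt b.
$$

The coordinates of $u_j$ lie in an interval of length at most $\sqrt2\|u_j\|\le\sqrt2\kappa b$. Jensen's inequality and Hoeffding's lemma give $0\le\rho_j\le\kappa^2b^2/4\le1/(576b)$. Thus

$$
|w_j|\le\frac{2.71}{6b}+\frac1{576b}<\frac1{2b}.\qquad\square
$$

The rearrangement is the source of the exponent. For the frozen draft, the one-step log-ratios can be of size $\delta b$, whereas the terms $w_j$ are of size $\delta\sqrt b$.

**Lemma 2.** *If (4) holds in every block, spot-checked execution is exact. Each block uses $e^{1/2}$ expected trials and at most $2e^{1/2}$ expected calls, apart from those used to construct its draft. The expected number of blocks is at most $1.71\lceil K/b\rceil$.*

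*Proof.* By Lemma 1, each threshold $\frac1{2b}-w_j$ lies in $[0,1/b]$. An index with $E_j\ge1/b$ would therefore pass the test automatically. Given $\omega$, the trial accepts with probability

$$
\prod_{j=1}^b\exp\Big(w_j-\frac1{2b}\Big)=e^{-1/2}\frac{P(\omega)}{Q(\omega)}.
$$

So a trial accepts with probability $e^{-1/2}$, and the accepted sequence has law $P$. Each full action sequence splits into blocks in exactly one way. Multiplying the block probabilities gives $\prod_{k=1}^K\pi_f(a_k\mid s_{k-1})$, which proves exactness.

A trial inspects $b(1-e^{-1/b})\le1$ indices in expectation. Wald's identity gives the bound on calls.

Under $Q$, the process $M$ is a martingale, and its increments have conditional second moments $1-\|q_k\|^2\le1$. Hence $\mathbb E_Q\|M_\tau\|^2\le b$, and $Q(\tau<n)\le\lambda^{-2}\le1/4$. Lemma 1 gives $P\le e^{1/2}Q$. Each block therefore has $\tau=n$ with conditional probability at least $1-e^{1/2}/4>1/1.71$. At most $\lceil K/b\rceil$ blocks can have $\tau=n$, which proves the last claim. $\square$

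We can now conclude Theorem 1. If $\delta>1/12$, sequential execution already meets the bound. Otherwise take $\lambda=2$, $b=\lfloor(12\delta)^{-2/3}\rfloor$, and the frozen draft, which costs one call per block. Then (2) implies (4). By Lemma 2, the expected number of calls is at most

$$
1.71(1+2e^{1/2})\lceil K/b\rceil
\le7.35\big(1+2K(12\delta)^{2/3}\big)
\le8+80K\delta^{2/3}.\qquad\square
$$

### 3.2 Proof of Theorem 2

We hide many small bumps in the logit function. The schedule reveals whether slightly more or slightly fewer than half of them are present, while a call reveals at most one. We prove the bound for every order of smoothness, for later use.

Call $f$ *$(r,\delta)$-smooth* if it is a $C^r$ function of the real state vector and its $r$-th derivative has operator norm at most $\delta^r$ everywhere.

**Lemma 3.** *For each integer $r\ge1$ there is $c_r>0$ such that the conclusion of Theorem 2 holds for $(r,\delta)$-smooth logits, with the bound $c_rK\delta^{2r/(2r+1)}-1$. Only logits that depend on $x=n_{1,0}$ alone are needed.*

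For $r=1$ these logits have sensitivity $\delta$, so Lemma 3 implies Theorem 2.

*Proof.* Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $[0,1]$ and equal to one on $[1/4,3/4]$. Let $\ell$ be the smallest positive multiple of four with $\|\phi^{(r)}\|_\infty\ell^{-r-1/2}\le\delta^r$. Then $\ell\le C_r\delta^{-2r/(2r+1)}$.

Put $N=\lfloor K/(8\ell)\rfloor$. We may assume $N\ge2^{16}$, since otherwise the bound is vacuous for small $c_r$. In particular, $K/16\le N\ell\le K/8$. For $\xi\in\{0,1\}^N$, give passing the logit zero and assigning the logit

$$
f_\xi(x)=-\ell^{-1/2}\sum_{i=0}^{N-1}\xi_i\,\phi(x/\ell-i).
$$

These logits are $(r,\delta)$-smooth.

Continue the assignment process indefinitely, and let $T_m$ be the number of steps needed for $m$ assignments. Then $X\ge m$ if and only if $T_m\le K$. Given $\xi$, the times spent at the different levels $x$ are independent geometric variables. They have means $1+e^{-f_\xi(x)}$, and variances at most $5$ because $0\le-f_\xi\le1/2$. For $m\ge N\ell$,

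$$
\mathbb E[T_m\mid\xi]=2m+\Phi\sum_i\xi_i,\qquad
\Phi:=\sum_{x=0}^{\ell-1}\big(e^{\phi(x/\ell)/\sqrt\ell}-1\big)\in\big[\tfrac12\sqrt\ell,\,2\sqrt\ell\big].
$$

Choose $m=\lfloor(K-\Phi N/2)/2\rfloor$. Since $\Phi N/2\le K/16$, we have $N\ell\le m\le K/2$.

Let $\theta=64/\sqrt N\le1/4$. Under the priors $\mathbb P_+$ and $\mathbb P_-$, let the $\xi_i$ be independent with means $\frac12+\theta$ and $\frac12-\theta$, respectively. Since $\Phi N\theta\ge8\sqrt K$,

$$
\mathbb E_+T_m\ge K+7\sqrt K,\qquad
\mathbb E_-T_m\le K-7\sqrt K,\qquad
\operatorname{Var}_\pm T_m\le5m+\Phi^2N/4\le3K.
$$

Chebyshev's inequality gives $\mathbb P_+(X\ge m)\le1/16$ and $\mathbb P_-(X\ge m)\ge15/16$. The executor errs by at most $1/4$ for each $\xi$. Its output distributions under the two priors are therefore at total variation distance at least $3/8$. By Pinsker's inequality, their relative entropy is at least $9/32$.

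The answer to a call depends on at most one bit $\xi_i$, and we may reveal that bit to the executor. Each newly revealed bit contributes relative entropy

$$
2\theta\log\frac{1+2\theta}{1-2\theta}\le16\theta^2.
$$

The chain rule and data processing now give

$$
\mathbb E_+[\text{calls}]\ge\frac{9/32}{16\theta^2}=\frac{9N}{2^{21}}.
$$

Some $\xi$ attains at least this average, and $N\ge K/(16\ell)$. $\square$

**Remark 1.** Randomization of the policy is essential. In the single-type SPN, let passing have logit zero, and let assigning have logit $\delta/2$ except at one hidden level, where it has logit $-\delta/2$. The rule that always takes the largest logit stops at that level. Finding it takes $\Omega(K)$ calls, however small $\delta$ is.

## 4 Variants of the execution problem

Sequential execution can be driven by independent standard Gumbel variables $G_{k,a}$: at step $k$, select the feasible action maximizing $f_a(s_{k-1})+G_{k,a}$. An executor is *pathwise* if it receives these variables and almost surely returns the same schedule. This is the type of guarantee given by Picard iteration [6]. It cannot be combined with the cube-root rate.

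**Theorem 3.** *For sensitivity $\delta$, there is a pathwise executor with at most $3+3K\sqrt\delta$ expected calls. In the single-type SPN, every pathwise executor makes at least $cK\sqrt\delta-1$ expected calls on some $f$, where $c>0$ is absolute.*

Smoother logits allow better drafts. A fixed $C^r$ network with bounded $r$-th derivative, applied to $s/K$, is $(r,\delta)$-smooth with $\delta=O(1/K)$. In the next theorem, calls may be made at vectors that are not feasible states.

**Theorem 4.** *For $(r,\delta)$-smooth logits, there is an exact executor with at most $C_{r,J}\big(1+K\delta^{2r/(2r+1)}\big)$ expected calls. By Lemma 3, this order is optimal.*

When there are many atomic actions, one may only have a bound on each logit separately:

$$
\|f(s\oplus a)-f(s)\|_\infty\le\delta. \tag{5}
$$

Under this weaker assumption, exact and approximate execution have different costs.

**Theorem 5.** *Consider SPNs with at most $A\ge2$ atomic actions and logits satisfying (5). There are absolute constants $c,C>0$ such that:*

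*(a) The optimal worst-case expected number of calls of an exact executor lies between $cH-1$ and $C(1+H)$, where*

$$
H=K\min\{(A\delta^2)^{1/3},\ \delta^{1/2}\}.
$$

*(b) For $\eta\in(0,1)$, the action sequence can be sampled within total variation distance $\eta$ with at most $C\big(1+K\delta^{2/3}\log^{1/3}(6K/\eta)\big)$ expected calls, regardless of $A$.*

For example, take $\delta=1/K$ and $A\ge\sqrt K$. Error $K^{-100}$ then costs $O((K\log K)^{1/3})$ calls, while error zero costs $\Theta(\sqrt K)$.

Algorithm 1 still spends $O(A)$ arithmetic operations on each drafted action. If only the schedule is needed, this work can also be made sublinear. We charge unit cost for arithmetic, elementary functions, calls, and uniform, binomial and hypergeometric draws.

**Proposition 1.** *Fix $I$ and $J$, and let $K\ge2$. For sensitivity $\delta$, the schedule can be sampled exactly in expected time $O\big((1+K\delta^{2/3})\log^{4/3}K\big)$.*

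## 5 Applications

### 5.1 Hospital overflow assignment and ride-hailing

In these applications, servers are beds or vehicles, and $I$ and $J$ stay fixed as the system grows [2]. Suppose the policy is a feed-forward network with 1-Lipschitz activations and input $s/K$. The product $\Lambda$ of the spectral norms of its weight matrices gives a valid sensitivity $\sqrt2\Lambda/K$. Theorem 1 then requires $O(1+\Lambda^{2/3}K^{1/3})$ forward passes per schedule.

Atomic-PPO can recompute $\Lambda$ after each update and use Algorithm 1 to collect trajectories. The data have the same distribution as before, so the trained policy does too. The cost of fitting the networks to those data is unchanged.

### 5.2 Switch scheduling

A $K\times K$ switch has $K^2$ service types, and its feasible set changes after every assignment. Theorem 1 still applies, since its proof uses only that feasibility can be checked without a call. The same holds for the upper bounds in Theorem 5.

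Suppose that each edge's logit depends on the partial matching through a Lipschitz function of the sum of bounded edge features divided by $K$. With constants independent of $K$, condition (5) holds with $\delta=O(1/K)$. A matching can then be sampled exactly with $O(\sqrt K)$ calls, or to inverse-polynomial accuracy with $O((K\log K)^{1/3})$ calls.

## 6 Concluding remarks

A Lipschitz atomic policy for $K$ servers can be executed exactly with order $K^{1/3}$ evaluations, and no black-box method does better in the worst case. We have not optimized the constants or run experiments. The stated bound improves on sequential execution once $\delta$ is below about $10^{-3}$. A direction for future research is to achieve the same number of calls in polylogarithmically many parallel rounds.

## Appendix A. Proof of Theorem 3

*Upper bound.* We use only (5), and we reproduce the entire action sequence. Call $f$ every $b=\lceil\delta^{-1/2}\rceil$ steps and store its value as $g$. After $j$ further steps, each logit is within $\delta j$ of its stored value. If the best feasible score $g_a+G_{k,a}$ leads by more than $2\delta j$, its action is the correct one. Otherwise call $f$.

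Let $q$ be the softmax of $g$ on the current feasible set. Action $a$ leads by more than $t$ with probability

$$
\frac{e^{g_a-t}}{e^{g_a-t}+\sum_{a'\ne a}e^{g_{a'}}}\ge e^{-t}q(a),
$$

where the sum is over feasible actions. So the lead is at most $t$ with probability at most $1-e^{-t}\le t$. Each group of $b$ steps costs at most $1+\delta b(b-1)\le3$ expected calls, which gives the bound.

*Lower bound.* Set the pass logit to zero. Step $k$ assigns exactly when $D_k\le f(x)$, where the $D_k$ are independent logistic variables. Let $\ell=4\lceil\delta^{-1/2}\rceil$ and $N=\lfloor K/(8\ell)\rfloor$. For $0\le i<N$, define the tent

$$
\psi_i(x)=\delta\max\{0,\ \min(x-i\ell,\ (i+1)\ell-x)\}. \tag{6}
$$

We compare the runs with $f=0$ and $f=\psi_i$ on the same random numbers. At least $2/\sqrt\delta$ integer levels have $\psi_i(x)\ge\sqrt\delta$, and $\mathbb P(0<D_k\le\sqrt\delta)\ge\sqrt\delta/5$.

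Extend the zero-logit run indefinitely. Its first steps from different levels use independent logistic variables. With probability at least $1-e^{-2/5}$, one of them satisfies $0<D_k\le\psi_i(x)$. By Markov's inequality, this run reaches level $N\ell$ within $K$ steps with probability at least $3/4$. Both events hold with probability greater than $1/13$.

Because $\psi_i\ge0$, the second run assigns whenever the first does, so its lead never decreases. On the two events above, it is strictly ahead after the indicated step, and the schedules differ. A pathwise executor running on $f=0$ must then call an input with $x\in(i\ell,(i+1)\ell)$. Otherwise it would behave identically on $\psi_i$. These intervals are disjoint, so it makes at least $N/13$ expected calls. $\square$

## Appendix B. Proof of Theorem 4

Let $d=A-1\le J^2$, and let $v_a$ be the state change caused by assignment $a$. At the start of a block, define

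$$
F(y)=f\Big(s_0+b\sum_a y_av_a\Big),\qquad y\in\mathbb R^d.
$$

Then $\|D^rF\|=O((\delta b)^r)$. All constants in this proof depend only on $r$ and $J$.

A polynomial of degree at most $r-1$ is uniquely determined by arbitrary values on $\{\nu\in\mathbb Z_{\ge0}^d:\sum_a\nu_a\le r-1\}$. Let $\mathcal IF$ be the polynomial interpolating $F$ on this set. It costs $\binom{d+r-1}{d}$ calls. We take $g_k=(\mathcal IF)(x_k/b)$, where $x_k$ counts the assignments made in the block. Since zero is an interpolation node, $u_0=0$.

Let $T$ be the Taylor polynomial of $F$ at zero of degree $r-1$. On the ball of radius $r$, both $F-T$ and its first derivative are $O((\delta b)^r)$. Interpolation is a fixed linear map of the node values and reproduces $T$. Hence

$$
F-\mathcal IF=(F-T)-\mathcal I(F-T)
$$

has derivative $O((\delta b)^r)$ on the unit ball, which contains every $x_k/b$. It follows that $\|u_k-u_{k-1}\|\le C\delta^rb^{r-1}$.

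Condition (4) now holds with $\lambda=2$ and $b=\lfloor(12C\delta^r)^{-2/(2r+1)}\rfloor$, and Lemma 2 gives the result. If this $b$ is zero, sequential execution meets the bound. $\square$

## Appendix C. Proof of Theorem 5

*Part (a), upper bound.* If $A\le\delta^{-1/2}$, apply Theorem 1 with sensitivity $\sqrt A\,\delta$. Otherwise apply the executor of Appendix A.

*Part (a), lower bound.* Let $J=\lfloor\min\{A/2,\delta^{-1/2}\}\rfloor$. If $J<2$, then $H=O(K\delta^{2/3})$ and Theorem 2 suffices.

Otherwise, take one item class and $J$ service types, with compatible pairs $(1,j)$ and $(j,1)$. There are $2J\le A$ atomic actions. Start with $K$ waiting items and $K$ idle servers of type 1, and identify action $(1,j)$ with $j$. Let $f$ give every assignment the logit zero and passing the logit $-\log K$. With probability at least $1/2$ there is no pass. Conditional on this event, the actions are independent and uniform on $\{1,\dots,J\}$.

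Let $x=\sum_jn_{j,0}$ and $\ell=4\lceil(J\delta^2)^{-1/3}\rceil$, so that $\ell\ge4J$. Fix $i<\lfloor K/\ell\rfloor$ and let $\psi=\psi_i$ be the tent (6). For a sequence $\omega$ without passes, define

$$
Z(\omega)=\sum_{k=1}^K\psi(k-1)\big(e_{a_k}-\tfrac1J\mathbf 1\big).
$$

Let $\sigma_j=\mathbf 1\{Z_j>0\}$, with average $\bar\sigma$. Define $f'$ by changing the logit of each action $j$ to $-\psi(x)(\sigma_j-\bar\sigma)$. Then $f'$ satisfies (5). By Jensen's inequality, the change does not decrease the denominator of (1). The coordinates of $Z$ sum to zero, so

$$
P_{f'}(\omega)\le e^{-\langle\sigma,Z\rangle}P_f(\omega)=e^{-\|Z\|_1/2}P_f(\omega).
$$

Let $W$ be the event that the executor calls an input with $x\in(i\ell,(i+1)\ell)$. It has the same probability of returning $\omega$ without such a call under $f$ as under $f'$. By exactness, this probability is at most $P_{f'}(\omega)$. Summing over $\omega$ gives

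$$
\mathbb P_f(W)\ge\tfrac12\,\mathbb E\big[1-e^{-\|Z\|_1/2}\big], \tag{7}
$$

where the expectation is over independent uniform actions.

It remains to bound $\|Z\|_1$ from below. Put $V=\sum_x\psi(x)^2$. Then $V\ge\delta^2\ell^3/32\ge2/J$ and $\max\psi^2\le8V/\ell\le2V/J$. Each $Z_j$ has the same variance $v\ge V/(2J)\ge J^{-2}$, and

$$
\mathbb EZ_j^4\le3v^2+v\max\psi^2\le7v^2.
$$

Hölder's inequality gives $\mathbb E\|Z\|_1\ge J\sqrt{v/7}\ge1/\sqrt7$. Also $\mathbb E\|Z\|_1^2\le J^2v$. By the Paley–Zygmund inequality, $\|Z\|_1\ge1/(2\sqrt7)$ with probability at least $1/28$. Thus (7) is at least an absolute constant. Summing over the $\lfloor K/\ell\rfloor$ disjoint intervals proves the bound.

*Part (b).* Here we clip the estimator, as in [14]. Take $b=\lfloor(32\delta^2\log(6K/\eta))^{-1/3}\rfloor$, using sequential execution if $b=0$. Run Algorithm 1 with the frozen draft, with $\tau=n$, and with each $w_j$ clipped to $[-\frac1{2b},\frac1{2b}]$. A trial accepts with probability at least $e^{-1}$, so a block costs at most $1+2e$ expected calls.

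Let $B$ be the event that clipping changes some $w_j$. Hoeffding's lemma gives $0\le\rho_j\le\delta^2b^2/2\le1/(64b)$. Given the first $j$ actions, the inner product in (3) is a sum of at most $b$ terms, each with conditional range of length at most $2\delta$.

Under $Q$, these terms have conditional mean zero. Under $P$, each conditional mean has absolute value at most $\delta^2b$. This follows from $\|\pi_f(\cdot\mid s_k)-q_k\|_1\le\|u_k\|_\infty$, which is obtained by differentiating the softmax of $g_k+tu_k$ in $t$. The total drift is thus at most $1/(32b)$.

Under either law, the Azuma–Hoeffding inequality bounds the probability that the centered sum exceeds $1/(4b)$ in absolute value by

$$
2e^{-1/(32\delta^2b^3)}\le\frac{\eta}{3K}.
$$

Hence $P(B),Q(B)\le n\eta/(3K)$.

The accepted law is proportional to a measure that equals $P$ off $B$ and is at most $e^{1/2}Q$ on $B$. Its total variation distance from $P$ is therefore at most $P(B)+e^{1/2}Q(B)\le n\eta/K$. Coupling successive blocks gives total error at most $\eta$. $\square$

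## Appendix D. Proof of Proposition 1

Take $\lambda^2=2A(A+1)\log K$ and $b=\min\{K,\lfloor(6\lambda\delta)^{-2/3}\rfloor\}$. If $b=0$, sequential execution meets the bound. Otherwise use the frozen draft, and also stop a block as soon as it exhausts a pool of idle servers or waiting items.

Lemma 1 and the acceptance calculation in Lemma 2 hold unchanged for this earlier stopping time. At most $I+J$ accepted blocks end by exhausting a pool. The counting argument of Lemma 2 then bounds the expected number of trials by $O((1+K\delta^{2/3})\log^{1/3}K)$. It suffices to implement a trial in expected time $O(\log K)$.

Until a pool is exhausted, the draft actions are independent with a fixed law $q$. View them as the beginning of an independent sequence of length $n$, with count vectors $N_k$. Let $\sigma$ be the first exhaustion time, or $n$ if there is none. We reveal only the following counts:

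1. Draw $N_n$.
2. Find $\sigma$ by bisection, using the fact that counts only increase.
3. Generate the indices with $E_j<1/b$ by geometric gaps, together with their values $E_j$. Reveal $N_{j-1}$ and $N_j$ for those with $j<\sigma$.

Given the revealed counts, the actions between consecutive revealed positions are in uniformly random order. Each new count is therefore a multivariate hypergeometric draw. These steps take expected time $O(\log K)$.

Let $B=\{\max_{k\le n}\|N_k-kq\|\ge\lambda\sqrt b\}$. Off $B$, we have $\tau=\sigma$, and the revealed counts suffice to finish the trial. We must still decide exactly whether $B$ occurs.

Set $t=\lambda\sqrt b/(2\sqrt A)$ and $\beta=2AKe^{-2t^2/b}=2AK^{-A}$. Hoeffding's inequality [18] states that a sum of at most $b$ samples in $[0,1]$, drawn with or without replacement, deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/b}$. So, with probability at least $1-\beta$, all revealed counts satisfy $\|N_k-kq\|_\infty<t$.

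When they do, the conditional means of the remaining vectors $N_k-kq$ satisfy the same bound, since they are linear interpolations. The event $B$ then requires a further deviation of at least $t$ in some coordinate. Its conditional probability $p$ is therefore at most $\beta$.

Draw a uniform $U$ and declare that $B$ occurs if $U\le p$. We need to compute $p$ only if $U\le\beta$ or a revealed count violates the bound. This has probability at most $2\beta$. In that case, dynamic programming over the at most $(K+1)^A$ count vectors, with a flag recording whether $B$ has occurred, computes $p$ in time $O(K^A)$. If $B$ is declared, the same table samples the full sequence from its conditional law, and we finish the trial directly. The expected additional time is $O(\beta K^A)=O(1)$. $\square$
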